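# SHARP RATES OF CONVERGENCE FOR TRAJECTORY INTEGRALS OF SET VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Let $F$ be a function on $I=[0,1]$ whose values are subsets of a real Banach space $X$ and which has a Bochner integrable selection. The primitives of such selections form the trajectory integral $\mathscr S_I(F)$, and their values at $t$ form the Aumann integral $\int_0^tF$. For measurable functions with compact convex values in euclidean space $E^n$, Bridgland proved that dominated pointwise convergence implies Hausdorff convergence of the trajectory integrals.**

**We determine how far apart $\mathscr S_I(F)$ and $\mathscr S_I(G)$ can be when $\int_0^tF$ and $\int_0^tG$ are within $\varepsilon$ for every $t$. If $\dim X\ge2$, the supremum of this distance over pairs with $\operatorname{diam}\int_0^1F\le1$ is, up to absolute constants,**

$$\inf_{N\ge1}\,\bigl(N\varepsilon+s_N(X)\bigr),\qquad s_N(X)=\sup\Bigl\{\min_{j\le N}\|x_j\|\ \Big|\ \max_{\pm}\Bigl\|\sum_{j=1}^N\pm x_j\Bigr\|\le1\Bigr\}.$$

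**This quantity tends to zero with $\varepsilon$ exactly when $X$ has finite cotype. In $E^n$, for $n\ge2$ and $\varepsilon\le1$, its order is $\min\{\varepsilon^{1/3},n^{1/4}\varepsilon^{1/2}\}$. Among measurable, integrably bounded, compact valued functions in $E^n$, the distance from a fixed $\mathscr S_I(F)$ is $O(\varepsilon)$ if and only if $\int_0^1F$ is a polytope.**

Let $\sigma(F,G)$ be the Hausdorff distance between $\mathscr S_I(F)$ and $\mathscr S_I(G)$ in the supremum norm. With $\rho$ denoting Hausdorff distance in $X$, compare it with the distance between Aumann's integrals [4],

$$d(F,G)=\sup_{t\in I}\rho\Bigl(\int_0^tF,\int_0^tG\Bigr). \tag{1}$$

Evaluation at $t$ shows that $d\le\sigma$. An estimate in the opposite direction requires a trajectory to be approximated at all times by a single other trajectory. The hypotheses of Bridgland's convergence theorem [6, Th. 3.2] imply $d(F,F_k)\to0$, so a bound for $\sigma$ that vanishes with $d$ contains that theorem and supplies it with a rate. Our object is to find the best such bounds.

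Papageorgiou [12] carried Bridgland's theorem to separable Banach spaces. That convergence of the integrals can replace pointwise convergence is known, under boundedness assumptions, from the work of Artstein [1] and of Stassinopoulos and Vinter [15]; see Tuan [16] for Banach spaces. The closest quantitative results belong to the theory of averaging; see Artstein [2], Donchev and Grammel [8] and Bright [7]. In particular, [7] gives a general square root estimate for differential inclusions, and a linear one for right-hand sides that are sums of periodic terms. The subdivision argument of our Lemma 2.2 is the customary one in that theory, and we claim no novelty for the square root estimate (4) below. As far as we know, the estimate (3), its optimality in every space of dimension at least two, the role of $c_0$, and Theorems 4.1 and 4.2 are new.

The paper is arranged as follows. After the preliminaries of § 1, we prove the upper estimates in § 2 and deduce that $\sigma(F,F_k)\to0$ if and only if $d(F,F_k)\to0$. Nothing is required of the $F_k$ beyond an integrable selection. The limit $F$ must have an integrable selection and either a summable bound on its diameter or, if $X$ does not contain $c_0$, merely a bounded integral.

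The principal result is Theorem 3.1, which shows that the estimate (3) is optimal, up to an absolute constant, in each space of dimension at least two. Theorem 3.2 shows that the restriction concerning $c_0$ is necessary.

In § 4 we fix a measurable, integrably bounded, compact valued $F$ in $E^n$. Theorem 4.1 characterizes the $F$ at which the rate is linear. Theorem 4.2 shows that smoothness of the support functions improves the exponent $1/2$, and that for $n\ge2$ each exponent in $[1/2,2/3]$ is the exact one for some $F$.

**1. Preliminaries on integrals and Banach spaces.** For a nonvoid subset $A$ of a normed space and a continuous linear functional $p$, put $\nu(A,p)=\sup\{p(a)\mid a\in A\}$. If $A,B$ are bounded and have convex closures, the separation theorem gives

$$\rho(A,B)=\sup_{\|p\|\le1}|\nu(A,p)-\nu(B,p)|. \tag{2}$$

The segment joining $a$ to $b$ is written $[a,b]$.

DEFINITION 1.1. A function $F$ from $I$ to the subsets of $X$ is *admissible* if there is a Bochner integrable $u$ with $u(t)\in F(t)$ a.e. The functions $t\mapsto\int_0^tu$ so obtained are the *trajectories* of $F$, and they constitute $\mathscr S_I(F)$. We put

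$$\int_s^tF=\{x(t)-x(s)\mid x\in\mathscr S_I(F)\},\qquad \Delta(F)=\operatorname{diam}\int_0^1F.$$

An admissible $F$ has *bounded integral* if $\Delta(F)<\infty$.

LEMMA 1.1. *Let $F,G$ be admissible and let $0\le r\le s\le t\le1$.*

(i) $\int_r^tF=\int_r^sF+\int_s^tF$.

(ii) *The closures of $\mathscr S_I(F)$ and of $\int_s^tF$ are convex.*

(iii) *If $\Delta(F)<\infty$, then $\rho\bigl(\int_s^tF,\int_s^tG\bigr)\le2d(F,G)$.*

*Proof.* Selections may be pieced together, which proves (i).

For (ii), let $u,v$ be integrable selections and let $0<\lambda<1$. Let $\chi_k$ be the characteristic function of the set of $t$ for which the fractional part of $kt$ is less than $\lambda$. Then $\int_0^t(\chi_k-\lambda)g\to0$ uniformly in $t$ for every step function $g$, hence by density for every Bochner integrable $g$. Take $g=u-v$. The primitives of the selections $\chi_ku+(1-\chi_k)v$ then converge uniformly to that of $\lambda u+(1-\lambda)v$.

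For (iii) we may assume $d(F,G)<\infty$. By (i) all the sets concerned are bounded, and $\nu(\int_s^tF,p)=\nu(\int_0^tF,p)-\nu(\int_0^sF,p)$, with the same identity for $G$. Now apply (2).

The numbers $s_N=s_N(X)$ were defined at the outset. By convexity, the condition imposed there is equivalent to $\|\sum\lambda_jx_j\|\le1$ for all $|\lambda_j|\le1$. For $X\ne\{0\}$ we have $1/N\le s_N\le s_1=1$.

Recall that $X$ has *cotype* $r\in[2,\infty)$ with constant $C$ if, for every finite family, $(\sum\|x_j\|^r)^{1/r}$ is at most $C$ times the quadratic mean of $\|\sum\pm x_j\|$ over all signs. Let $q_X$ be the infimum of these $r$, with $q_X=\infty$ if there are none.

LEMMA 1.2. (i) *If $X$ has cotype $r$ with constant $C$, then $s_N\le CN^{-1/r}$.*

(ii) *If $\dim X=\infty$, then $s_N\ge N^{-1/q_X}$.*

(iii) *If $\dim X=n$, then $s_N\le n/N$.*

(iv) *With $\mu=\min\{N^{-1/2},\sqrt n/N\}$, we have $\mu/2\le s_N(E^n)\le2\mu$.*

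*Proof.* Part (i) follows from the definitions. The theorem of Maurey and Pisier [11] states that an infinite dimensional $X$ contains $(1+\eta)$-isomorphic copies of $\ell_{q_X}^N$ for all $N$ and all $\eta>0$. The unit vectors of these copies, suitably scaled, give (ii).

If $\|\sum\pm x_j\|\le1$ for all signs, then $\sum_j|p(x_j)|\le\|p\|$ for every functional $p$. The coordinate functionals $e_i^*$ of an Auerbach basis have norm one and satisfy $\|x\|\le\sum_i|e_i^*(x)|$. Hence $\sum\|x_j\|\le n$, which is (iii).

In $E^n$, take for $p$ a standard Gaussian vector and average. This gives $\sqrt{2/\pi}\sum\|x_j\|\le\sqrt n$. Since $E^n$ also has cotype 2 with constant 1, the upper bound in (iv) follows. For the lower bound let $e_1,\dots,e_n$ be orthonormal. If $N\le n$, take $x_j=e_j/\sqrt N$. If $N>n$, put $k=\lceil N/n\rceil\le2N/n$ and use each vector $e_i/(k\sqrt n)$ at most $k$ times.

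**2. The convergence theorem.** In this section $F$ has bounded integral, and $D(s,t)=\operatorname{diam}\int_s^tF$. By Lemma 1.1(i), $D$ increases with the interval $[s,t]$. It is lower semicontinuous, being the supremum of the continuous functions $\|(x-y)(t)-(x-y)(s)\|$ with $x,y\in\mathscr S_I(F)$. Given $\theta\ge0$, call $[s,t]$ *$\theta$-small* if $D(s,t)\le\theta$, and *$\theta$-large* otherwise. Degenerate intervals are allowed and are small.

LEMMA 2.1. (i) *Either $I$ can be divided into $N$ $\theta$-small intervals, or it contains $N$ nonoverlapping $\theta$-large intervals.*

(ii) *Either $I$ can be divided into finitely many $\theta$-small intervals, or it contains infinitely many nonoverlapping $\theta$-large intervals.*

*Proof.* Put $t_0=0$ and $t_{i+1}=\max\{t\in[t_i,1]\mid D(t_i,t)\le\theta\}$. The maximum exists by lower semicontinuity.

If $t_N=1$, the first alternative of (i) holds. Otherwise put $r_N=1$ and proceed backwards. Given $r_{i+1}>t_{i+1}$, the interval $[t_i,r_{i+1}]$ is large. By lower semicontinuity there is $r_i\in(t_i,r_{i+1})$ such that $[r_i,r_{i+1}]$ is large. This produces $N$ nonoverlapping large intervals.

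For (ii), suppose that no $t_i$ equals 1. If the $t_i$ increase strictly, all the intervals $[t_{2i},t_{2i+2}]$ are large. If $t_{i+1}=t_i$ for some $i$, then $[t_i,r]$ is large for every $r>t_i$, and the backward step can be repeated indefinitely.

LEMMA 2.2. *If $I$ can be divided into $N$ $\theta$-small intervals, then $\sigma(F,G)\le2Nd(F,G)+\theta$ for every admissible $G$.*

*Proof.* Let $0=t_0\le\dots\le t_N=1$ be the division, let $\delta>2d(F,G)$, and let $x$ be a trajectory of either function. By Lemma 1.1(iii) we can piece together a trajectory $y$ of the other function whose increment over each $[t_{j-1},t_j]$ is within $\delta$ of that of $x$. Thus $\|x(t_{j-1})-y(t_{j-1})\|\le(j-1)\delta$.

Let $t\in[t_{j-1},t_j]$ and consider the increments of $x$ and $y$ over $[t_{j-1},t]$. One belongs to $\int_{t_{j-1}}^tF$, a set of diameter at most $\theta$, and the other is within $\delta$ of this set. Hence $\|x(t)-y(t)\|\le j\delta+\theta$.

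LEMMA 2.3. *Given a finite or infinite sequence of nonoverlapping $\theta$-large intervals, there are vectors $x_j$, one for each interval, such that $\|x_j\|>\theta$ and every finite sum $\sum\pm x_j$ has norm at most $\Delta(F)$.*

*Proof.* Let $x_j$ be a difference, of norm greater than $\theta$, of two points of the integral of $F$ over the $j$th interval. By Lemma 1.1(i), every finite sum $\sum\pm x_j$ is a difference of two points of $\int_0^1F$.

THEOREM 2.1. *Let $F$ have bounded integral, let $G$ be admissible, and put $d=d(F,G)$. For every $N\ge1$,*

$$\sigma(F,G)\le2Nd+\Delta(F)\,s_N(X). \tag{3}$$

*If $\operatorname{diam}F(t)\le h(t)$ a.e., where $h$ is summable with integral $H$, then also*

$$\sigma(F,G)\le2d+2\sqrt{2Hd}. \tag{4}$$

*Proof.* Put $\theta=\Delta(F)s_N$. By Lemma 2.3 and the definition of $s_N$, there cannot be $N$ nonoverlapping $\theta$-large intervals. Lemmas 2.1(i) and 2.2 now give (3).

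For (4), divide $I$ into $N$ intervals over each of which $h$ has integral $H/N$. Lemma 2.2 gives $\sigma(F,G)\le2Nd+H/N$. If $0<d<\infty$, take for $N$ the least positive integer not less than $\sqrt{H/(2d)}$. If $d=0$, let $N\to\infty$.

THEOREM 2.2. *Let $F$ have bounded integral. Suppose either that $\operatorname{diam}F(t)$ has a summable majorant, or that $X$ has no subspace isomorphic to $c_0$. Then, for any admissible functions $F_k$,*

$$\lim\sigma(F,F_k)=0\quad\text{if and only if}\quad\lim d(F,F_k)=0.$$

*Proof.* Necessity follows from $d\le\sigma$. In the first case sufficiency follows from (4).

In the second case we use the theorem of Bessaga and Pełczyński [5]: in such a space, $\sum x_j$ converges whenever $\sum|p(x_j)|<\infty$ for all $p\in X^*$. Let $\theta>0$. By this theorem and Lemma 2.3, there cannot be infinitely many nonoverlapping $\theta$-large intervals. Lemmas 2.1(ii) and 2.2 give $\limsup\sigma(F,F_k)\le\theta$.

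REMARK 2.1. Under the hypotheses of [6, Th. 3.2], the limit $F$ is integrably bounded and $d(F,F_k)\le\int_I\rho(F(t),F_k(t))\,dt\to0$. The convergence asserted there is therefore a special case of Theorem 2.2.

**3. The optimal modulus of continuity.** The lower bounds of this section come from interchanging, in time, two nearly equal segments.

LEMMA 3.1. *Let $e\in X$ and $e^*\in X^*$ satisfy $\|e\|=\|e^*\|=e^*(e)=1$. Let $z_1,\dots,z_M\in\ker e^*$ have norms at least $b>0$. For $\eta>0$ put*

$$U_j=[0,z_j],\qquad V_j=[0,z_j+\eta e].$$

*Divide an interval $J\subset I$ into consecutive intervals $J_1',J_1'',\dots,J_M',J_M''$ of length $\tau>0$. Let $F,G$ be admissible functions which agree outside $J$ and satisfy*

$$F=U_j/\tau,\ \ G=V_j/\tau\ \text{ on }J_j';\qquad F=V_j/\tau,\ \ G=U_j/\tau\ \text{ on }J_j''.$$

*Then $d(F,G)\le\eta$ and $\sigma(F,G)\ge\min\{M\eta/4,\ b/8\}$.*

*Proof.* For $t\notin J$ the integrals over $[0,t]$ coincide. For $t\in J_j'\cup J_j''$ they have the form $A+\lambda U_j$ and $A+\lambda V_j$, with a common set $A$ and $0\le\lambda\le1$. Since $\rho(U_j,V_j)\le\eta$, the first assertion follows.

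Choose $x\in\mathscr S_I(G)$ with increment $z_j+\eta e$ over $J_j'$ and increment $0$ over $J_j''$, for every $j$. Let $y\in\mathscr S_I(F)$ and put $E=\max_t\|x(t)-y(t)\|$. The increments of $y$ over $J_j'$ and $J_j''$ are $\alpha_jz_j$ and $\gamma_j(z_j+\eta e)$, with $\alpha_j,\gamma_j\in[0,1]$.

The projection $v\mapsto v-e^*(v)e$ has norm at most 2 and sends $z_j+\eta e$ to $z_j$. Hence $\|z_j+\eta e\|\ge b/2$. Comparing increments over $J_j''$, we obtain $\gamma_jb/2\le2E$. If $E<b/8$, every $\gamma_j$ is therefore less than $1/2$. In that case the increment of $e^*(x-y)$ over $J$ gives

$$2E\ge\eta\sum_j(1-\gamma_j)\ge M\eta/2.$$

This proves the second assertion.

DEFINITION 3.1. For $\varepsilon>0$, let $\omega_X(\varepsilon)$ be the supremum of $\sigma(F,G)$ over all admissible $F,G$ with $\Delta(F)\le1$ and $d(F,G)\le\varepsilon$. Put $\psi_X(\varepsilon)=\inf_{N\ge1}(N\varepsilon+s_N(X))$.

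THEOREM 3.1. *For every real Banach space $X$ of dimension at least two and every $\varepsilon>0$,*

$$2^{-9}\,\psi_X(\varepsilon)\le\omega_X(\varepsilon)\le2\,\psi_X(\varepsilon).$$

*The lower bound remains valid if $F,G$ are restricted to step functions whose values are segments or points.*

*Proof.* The upper bound is (3). For the lower bound we first show that, for every $N$,

$$\omega_X(\varepsilon)\ge2^{-7}\min\{N\varepsilon,s_N\}. \tag{5}$$

Let $0<a<s_N$. Choose $x_1,\dots,x_N$ of norm at least $a$ such that $\|\sum\lambda_jx_j\|\le1$ whenever all $|\lambda_j|\le1$. Take an Auerbach basis $e_1,e_2$ of a two dimensional subspace, and extend its coordinate functionals to functionals $e_1^*,e_2^*$ of norm one on $X$. Put $Q_ix=x-e_i^*(x)e_i$. Since $e_1^*(x)=e_1^*(Q_2x)$, we have

$$\|x\|\le\|Q_1x\|+\|Q_2x\|.$$

Hence, for one value of $i$, the inequality $\|Q_ix_j\|\ge a/2$ holds for $M\ge N/2$ indices, which we may take to be $1,\dots,M$.

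Apply Lemma 3.1 with $J=I$ and

$$e=e_i,\quad e^*=e_i^*,\quad z_j=\tfrac18Q_ix_j,\quad b=\frac a{16},\quad \eta=\min\Bigl\{\varepsilon,\frac1{2M}\Bigr\}.$$

We have $\|\sum\lambda_jz_j\|\le1/4$ for $|\lambda_j|\le1$. As $\int_0^1F=\sum(U_j+V_j)$, it follows that $\Delta(F)\le\frac14+\frac14+M\eta\le1$. Moreover $d(F,G)\le\varepsilon$, and since $a<1$,

$$\sigma(F,G)\ge\min\{N\varepsilon/8,\ 1/8,\ a/128\}\ge2^{-7}\min\{N\varepsilon,a\}.$$

Letting $a\to s_N$ proves (5).

Now let $N$ be the least integer with $N\varepsilon\ge s_N$, so that $\psi_X(\varepsilon)\le2N\varepsilon$. If $N\ge2$, then (5) with $N-1$ in place of $N$ yields

$$\omega_X(\varepsilon)\ge2^{-7}(N-1)\varepsilon\ge2^{-8}N\varepsilon\ge2^{-9}\psi_X(\varepsilon).$$

If $N=1$, the constant functions $\{0\}$ and $\{\varepsilon e_1\}$ show that $\omega_X(\varepsilon)\ge\varepsilon\ge\psi_X(\varepsilon)/2$. The proof is complete.

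COROLLARY 3.1. *Let $\dim X\ge2$ and $0<\varepsilon\le1$.*

(i) *Up to absolute constants, $\omega_{E^n}(\varepsilon)$ equals $\min\{\varepsilon^{1/3},n^{1/4}\varepsilon^{1/2}\}$ for $n\ge2$. In an infinite dimensional Hilbert space the order is $\varepsilon^{1/3}$.*

(ii) *$\omega_X(\varepsilon)=O(\varepsilon^{1/2})$ if and only if $X$ is finite dimensional.*

(iii) *$\omega_X(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $X$ has finite cotype. If $\dim X=\infty$ and $q_X<\infty$, then*

$$\lim_{\varepsilon\to0}\frac{\log\omega_X(\varepsilon)}{\log\varepsilon}=\frac1{1+q_X}.$$

*Proof.* Let $c\ge1$ and $0<a\le1$. Comparing $N$ with $(c/\varepsilon)^{1/(1+a)}$ shows that $\inf_N(N\varepsilon+cN^{-a})$ lies between $c^{1/(1+a)}\varepsilon^{a/(1+a)}$ and three times this number. Insert the bounds of Lemma 1.2 in Theorem 3.1. For (ii), note that $q_X\ge2$, so that $\psi_X(\varepsilon)\ge\varepsilon^{1/3}$ in infinite dimensions. For (iii), note that $s_N=1$ for all $N$ when $q_X=\infty$.

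THEOREM 3.2. *If $X$ has a subspace isomorphic to $c_0$, there are a function $F$ with bounded integral and admissible functions $F_k$ such that $d(F,F_k)\to0$ but $\inf_k\sigma(F,F_k)>0$.*

*Proof.* The assertion is unaffected by passage to a closed subspace containing the values, or to an equivalent norm. We may therefore take $X=c_0$.

Choose disjoint nondegenerate intervals $I_1,I_2,\dots$ in $I$ and disjoint blocks of unit basis vectors, the $k$th block having $k+1$ members. Use the $k$th block as $e,z_1,\dots,z_k$, and define $F$ on $I_k$ as in Lemma 3.1, with $M=k$, $b=1$ and $\eta=1/k$. Put $F=\{0\}$ elsewhere. Then $0$ is a selection, and all coordinates of points of $\int_0^1F$ lie in $[0,2]$. Thus $F$ has bounded integral.

Let $F_k$ be obtained from $F$ by making the interchange on $I_k$ alone. Lemma 3.1 gives $d(F,F_k)\le1/k$ and $\sigma(F,F_k)\ge1/8$.

**4. The rate of convergence to a fixed limit.** From now on $X=E^n$, with scalar product $p\cdot q$. Let $\mathscr M$ be the class of measurable, integrably bounded functions on $I$ with nonvoid compact values. For $F\in\mathscr M$, the integrals $\int_s^tF$ are nonvoid, compact and convex [6, Lemma 3.3]. Define

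$$\omega(F,\varepsilon)=\sup\{\sigma(F,G)\mid G\in\mathscr M,\ d(F,G)\le\varepsilon\}.$$

We use the standard consequence of the measurable selection theorem (see [3, Ch. 8]) that, for bounded measurable $p:I\to E^n$,

$$\sup_{x\in\mathscr S_I(F)}\int_Ip(t)\cdot\dot x(t)\,dt=\int_I\nu(F(t),p(t))\,dt. \tag{6}$$

Given $F,G\in\mathscr M$, we write $f(t,p)=\nu(G(t),p)-\nu(F(t),p)$. By (2) and (6),

$$d(F,G)=\sup_{t\in I,\ \|p\|=1}\Bigl|\int_0^tf(\tau,p)\,d\tau\Bigr|. \tag{7}$$

Let $\mathscr P$ be the set of functions $p:I\to E^n$ with $p(1)=0$ and total variation at most 1. Such functions satisfy $\|p(t)\|\le1$.

LEMMA 4.1. *For $F,G\in\mathscr M$,*

$$\sigma(F,G)=\sup_{p\in\mathscr P}\Bigl|\int_If(t,p(t))\,dt\Bigr|.$$

*The supremum is unchanged if it is restricted to right continuous step functions in $\mathscr P$.*

*Proof.* By Lemma 1.1(ii), formula (2) applies to $\mathscr S_I(F)$ and $\mathscr S_I(G)$. A functional of norm at most 1 on the continuous functions is a vector measure $\mu$ of total variation at most 1. On trajectories it equals $\int p\cdot\dot x$, where $p(t)=\mu((t,1])$ is a right continuous member of $\mathscr P$. Conversely, each $p\in\mathscr P$ defines such a functional, by integration by parts. The formula now follows from (6).

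A right continuous $p\in\mathscr P$ is a uniform limit of right continuous step functions in $\mathscr P$, obtained by sampling $p$. Since $f(t,\cdot)$ has a summable Lipschitz constant, the last assertion follows.

In particular, $d$, $\sigma$ and the integrals are unchanged when the values are replaced by their convex hulls. We assume henceforth that the values are convex.

For a compact convex set $A$ and $a\in A$, let $\mathscr N(A,a)=\{p\mid p\cdot a=\nu(A,p)\}$ be the normal cone.

LEMMA 4.2. *Let $\mathscr A$ be a family of nonvoid compact convex subsets of $E^n$. At least one of the following statements holds.*

(a) *There are finitely many open convex cones, with dense union, on each of which $\nu(A,\cdot)$ is linear for every $A\in\mathscr A$.*

(b) *There are infinite sequences of sets $A_j\in\mathscr A$, points $a_j\in A_j$ and unit vectors $w_j\in\mathscr N(A_j,a_j)$ such that, for each $p\in E^n$, at most $n$ indices $j$ satisfy both $p\in\mathscr N(A_j,a_j)$ and $p\cdot w_j>0$.*

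*Proof.* Let $L(A)$ be the linear span of $A-A$.

Suppose first that there are infinitely many distinct subspaces $L(A)^\perp$. Let $Z$ be a subspace of the greatest dimension among those contained in infinitely many of them. A subspace properly containing $Z$ lies in only finitely many. We can therefore choose inductively $M_j=L(A_j)^\perp$, properly containing $Z$, so that $M_j$ contains no intersection of earlier $M_i$ other than $Z$. Successive intersections then drop in dimension until they equal $Z$. Hence any $n+1$ of the $M_j$ intersect in $Z$.

Take $a_j$ in the relative interior of $A_j$, so that $\mathscr N(A_j,a_j)=M_j$, and take a unit vector $w_j\in M_j\cap Z^\perp$. If $p\cdot w_j>0$ for some $j$, then $p\notin Z$, and $p$ lies in at most $n$ of the $M_i$. Thus (b) holds.

Suppose next that there are only finitely many subspaces $L(A)$. Call a unit vector $w\in L(A)$ a *regular normal* of $A$ if

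$$\mathscr N(A,a)=L(A)^\perp+\{\lambda w\mid\lambda\ge0\}$$

for some $a\in A$. If the sets with $L(A)$ equal to some fixed $L$ have, between them, infinitely many distinct regular normals $w_j$, then (b) holds. Indeed, the two conditions in (b) force the projection of $p$ on $L$ to be a positive multiple of $w_j$.

There remains the case of finitely many regular normals in all. A closed convex set with interior is the intersection of its tangent half-spaces, that is, those supporting it at points where the supporting hyperplane is unique [13, Th. 18.8]. Apply this in the affine hull of each $A$. We obtain one finite set $Q$, consisting of the regular normals and of bases of the spaces $L(A)^\perp$ with their negatives, such that

$$A=\{v\mid q\cdot v\le\nu(A,q)\text{ for all }q\in Q\},\qquad A\in\mathscr A.$$

Every $A$ is thus a polytope, and all edges of these polytopes are parallel to finitely many lines. Remove from $E^n$ the hyperplanes orthogonal to these lines. On each component of the remainder, $p$ attains its maximum over $A$ at a unique vertex. This vertex is locally constant, hence constant on the component, and (a) follows.

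THEOREM 4.1. *For $F\in\mathscr M$ the following statements are equivalent.*

(i) *$P=\int_0^1F$ is a polytope, that is, the convex hull of a finite set.*

(ii) *There is a constant $C$ such that $\sigma(F,G)\le C\,d(F,G)$ for all $G\in\mathscr M$.*

*When they hold, $C$ may be chosen to depend only on the normal cones of $P$. When they fail, $\omega(F,\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.*

*Proof.* (*(i) implies (ii).*) Intersect the normal cones of $P$ with the coordinate orthants and triangulate. This gives a face-to-face division of $E^n$ into simplicial cones $K_1,\dots,K_k$, on each of which $\nu(P,\cdot)$ is linear. Let $q_1,\dots,q_m$ be the unit vectors along their edges.

Write $p=\sum\lambda_i(p)q_i$, using only the generators of a cone that contains $p$. The functions $\lambda_i\ge0$ are continuous and piecewise linear and vanish at $0$. Let $L$ be a common Lipschitz constant for them. For one of the cones $K$, let $q_K$ be the sum of its $n$ generators and put

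$$\delta_K(A)=\sum_{q_i\in K}\nu(A,q_i)-\nu(A,q_K)\ge0.$$

If $p\in K$ and $\|p\|\le1$, then $Lq_K=p+\sum_{q_i\in K}(L-\lambda_i(p))q_i$, with nonnegative coefficients. Sublinearity of $\nu(A,\cdot)$ therefore gives

$$0\le\sum_i\lambda_i(p)\nu(A,q_i)-\nu(A,p)\le L\,\delta_K(A). \tag{8}$$

Put $d=d(F,G)$. By (6), $\int_I\delta_K(F(t))\,dt=\delta_K(P)=0$, so $\delta_K(F(t))=0$ a.e. By (7), $\int_I\delta_K(G(t))\,dt\le2nd$. Applying (8) to $F(t)$ and to $G(t)$, we find that for almost all $t$ and all $\|p\|\le1$,

$$\Bigl|f(t,p)-\sum_i\lambda_i(p)f(t,q_i)\Bigr|\le L\sum_K\delta_K(G(t)).$$

For $p\in\mathscr P$, the function $\lambda_i(p(\cdot))$ vanishes at 1 and has variation at most $L$. Integration by parts and (7) give $|\int_I\lambda_i(p(t))f(t,q_i)\,dt|\le Ld$. By Lemma 4.1,

$$\sigma(F,G)\le L(m+2nk)\,d.$$

(*(ii) implies (i).*) Suppose that $P$ is not a polytope. By [6, Th. 2.3], the set $T$ of $t\in(0,1)$ at which

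$$\int_t^{t+\tau}\rho(F(s),F(t))\,ds=o(\tau)\qquad(\tau\to0+)$$

has full measure. Apply Lemma 4.2 to $\{F(t)\mid t\in T\}$. In case (a), formula (6) would make $\nu(P,\cdot)$ linear on each of the cones, hence the maximum of finitely many linear functions, and $P$ would be a polytope. So (b) holds, with $A_j=F(t_j)$ and $t_j\in T$.

Passing to a subsequence, we may assume that $\{t_j\}$ is monotone and that $\sum\|w_{j+1}-w_j\|\le1$. Fix $m$ and retain the first $m$ terms, reversing their order if necessary so that $t_1\le\dots\le t_m$.

For $\eta>0$ let $B_j$ be the convex hull of $A_j\cup\{a_j+\eta w_j\}$, and put

$$b_j(p)=\nu(B_j,p)-\nu(A_j,p)=\bigl(\eta\,p\cdot w_j-[\nu(A_j,p)-p\cdot a_j]\bigr)^+.$$

Then $b_j(w_j)=\eta$. We claim that, for sufficiently small $\eta$,

$$\sum_{j=1}^mb_j(p)\le(n+1)\eta\qquad\text{whenever }\|p\|=1. \tag{9}$$

If not, (9) fails along sequences $\eta_l\to0$ and $p_l\to p$. If $p\notin\mathscr N(A_j,a_j)$, the $j$th term vanishes for large $l$. In any case it is at most $\eta_l(p_l\cdot w_j)^+$. By (b), the upper limit of the sum divided by $\eta_l$ is at most $n$, a contradiction. Fix $\eta$ satisfying (9).

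For small $\tau$, the intervals $J_j=[t_j+(j-1)\tau,\,t_j+j\tau)$ are disjoint, lie in $(0,1)$ and occur in the order of their indices. Also $\int_{J_j}\rho(F(t),A_j)\,dt=o(\tau)$. Let $G=B_j$ on $J_j$ and $G=F$ elsewhere. Since $b_j\ge0$, (7) and (9) give

$$d(F,G)\le(n+1)\eta\tau+o(\tau).$$

There is a step function $p\in\mathscr P$ equal to $w_j/2$ on each $J_j$. Lemma 4.1 then gives

$$\sigma(F,G)\ge\tfrac12m\eta\tau-o(\tau).$$

Letting $\tau\to0$, we see that a constant in (ii) would satisfy $C\ge m/(2n+2)$ for every $m$. Thus (ii) fails.

Finally, if (ii) fails, then for each $C$ some $G$ satisfies $\sigma(F,G)>Cd(F,G)$, and $d(F,G)>0$ by (4). Replacing $G$ by $(1-\lambda)F+\lambda G$, with $0<\lambda\le1$, multiplies $f$ by $\lambda$, and so multiplies both $d$ and $\sigma$ by $\lambda$. Hence $\omega(F,\varepsilon)>C\varepsilon$ for all $\varepsilon\le d(F,G)$. This completes the proof.

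REMARK 4.1. For $n=1$ we have $f(t,p)=p^+f(t,1)+p^-f(t,-1)$, and the variations of $p^+$ and $p^-$ add up to that of $p$. Hence $\sigma=d$ on $\mathscr M$, which accounts for the exclusion of dimension one from Theorem 3.1.

THEOREM 4.2. *Let $1\le\beta\le2$ and $F\in\mathscr M$. Suppose that there is a summable function $r$, with integral $R$, such that for almost all $t$,*

$$\nu(F(t),p+q)+\nu(F(t),p-q)-2\nu(F(t),p)\le r(t)\|q\|^\beta\qquad(\|p\|=1,\ \|q\|\le1). \tag{10}$$

*Then for every $G\in\mathscr M$, with $d=d(F,G)$,*

$$\sigma(F,G)\le13n^{3/2}\max\bigl\{d,\ R^{1/(\beta+1)}d^{\beta/(\beta+1)}\bigr\}.$$

*For each $n\ge2$ and each $\beta\in[1,2]$ there is a continuous $F$ satisfying (10) for which $\omega(F,\varepsilon)\ge\varepsilon^{\beta/(\beta+1)}/12$ when $0<\varepsilon\le1$. For $\beta=2$ one may take $F$ constantly equal to the unit ball.*

*Proof.* (*The estimate.*) By (4) we may assume $d>0$. Let $0<\kappa\le1$, and let $p\in\mathscr P$ be a right continuous step function. Put $t_0=0$ and $c_j=p(t_j)$. Let $t_{j+1}$ be the first $t>t_j$ at which $\|p(t)-c_j\|>\kappa\|c_j\|/\sqrt n$, or 1 if there is none. We reach 1 after finitely many steps. Since $p(1)=0$, every step satisfies $\|c_{j+1}-c_j\|\ge\kappa\|c_j\|/\sqrt n$. Hence

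$$\sum_j\|c_j\|\le\sqrt n/\kappa. \tag{11}$$

Consider one interval $J=[t_j,t_{j+1})$, and write $c=c_j$ and $b=\kappa\|c\|$. If $c=0$, then $p=0$ on $J$ and the interval contributes nothing. Otherwise $q(t)=p(t)-c$ satisfies $\sum_i|q_i(t)|\le b$ on $J$. With $e_i$ the coordinate vectors, define for a function $g$ on $E^n$

$$(\nabla g)_i=\frac{g(c+be_i)-g(c-be_i)}{2b},\qquad \Lambda g=\sum_i\bigl[g(c+be_i)+g(c-be_i)-2g(c)\bigr].$$

If $g$ is convex and $\sum|q_i|\le b$, then

$$|g(c+q)-g(c)-q\cdot\nabla g|\le\tfrac12\Lambda g. \tag{12}$$

The upper estimate follows by writing $c+q$ as a convex combination of $c$ and the points $c\pm be_i$. The lower estimate follows from the upper one for $-q$ and the inequality $g(c+q)+g(c-q)\ge2g(c)$.

By (10) and homogeneity, $\Lambda\nu(F(t),\cdot)\le n\kappa^\beta r(t)\|c\|$. By (7), $|\int_{J'}f(t,v)\,dt|\le2d\|v\|$ for every interval $J'$ and every vector $v$. As $\|c\pm be_i\|\le2\|c\|$, we obtain

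$$\Bigl|\int_J\Lambda f(t,\cdot)\,dt\Bigr|\le12nd\|c\|,\qquad \Bigl\|\int_{J'}\nabla f(t,\cdot)\,dt\Bigr\|\le\frac{4\sqrt n\,d}{\kappa}.$$

Because $q(t_j)=0$, summation over the jumps of $q$ bounds $|\int_Jq(t)\cdot\nabla f(t,\cdot)\,dt|$ by $4\sqrt n\,d\,\kappa^{-1}\operatorname{Var}_Jp$. Now apply (12) to $\nu(F(t),\cdot)$ and to $\nu(G(t),\cdot)$. The two error terms have sum $\Lambda\nu(F(t),\cdot)+\frac12\Lambda f(t,\cdot)$. Using also $\|c\|\le1$, we find

$$\Bigl|\int_Jf(t,p(t))\,dt\Bigr|\le8nd\|c\|+\frac{4\sqrt n\,d}{\kappa}\operatorname{Var}_Jp+n\kappa^\beta\int_Jr.$$

Summing over $J$ and using (11) and Lemma 4.1, we conclude that

$$\sigma(F,G)\le12n^{3/2}d/\kappa+nR\kappa^\beta.$$

Take $\kappa=1$ if $d\ge R$, and $\kappa=(d/R)^{1/(\beta+1)}$ otherwise.

(*The examples.*) Let $w(t)=e_1\cos t+e_2\sin t$ and $v(t)=\dot w(t)$. Let $|p|_t$ be the $\ell_\beta$ norm of the coordinates of $p$ in the orthonormal basis $w(t),v(t),e_3,\dots,e_n$. Define $F(t)$ by $\nu(F(t),p)=|p|_t$. For $\beta=2$ this is the unit ball.

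For real $x,y$ we have $|x+y|^\beta+|x-y|^\beta\le2(|x|^\beta+|y|^\beta)$. If $\|p\|=1$, then $|p|_t\ge1$, and so

$$\tfrac12\bigl(|p+q|_t+|p-q|_t\bigr)\le\bigl(|p|_t^\beta+|q|_t^\beta\bigr)^{1/\beta}\le|p|_t+n\|q\|^\beta.$$

Thus (10) holds with $r=2n$.

For $0<\eta\le1$, let $G(t)$ be the convex hull of $F(t)\cup\{(1+\eta)w(t)\}$. For unit vectors $p$,

$$0\le f(t,p)=\bigl((1+\eta)\,p\cdot w(t)-|p|_t\bigr)^+\le\eta.$$

If $f(t,p)>0$, then $p\cdot w(t)>0$ and $|p\cdot v(t)|^\beta<3\eta\,(p\cdot w(t))^\beta$. Modulo $2\pi$, this places $t$ within $(3\eta)^{1/\beta}$ of the polar angle of $(p_1,p_2)$. By (7), $d(F,G)\le6\eta^{1+1/\beta}$.

On the other hand $f(t,w(t))=\eta$, and the function equal to $w/2$ on $[0,1)$ and to 0 at 1 belongs to $\mathscr P$. Hence $\sigma(F,G)\ge\eta/2$. The choice $\eta=(\varepsilon/6)^{\beta/(\beta+1)}$ completes the proof.

*Discussion.* For $\beta=1$ the last example is a rotating cube. It shows that the exponent $1/2$ in (4) cannot be raised even for one fixed continuous $F$ in the plane. It also shows that in Theorem 4.1 the integral must be a polytope, and that it is not enough for the individual values to be polytopes.

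The results of this section bear on averaging. Let $\Phi$ be compact valued, measurable and locally integrably bounded on $[0,\infty)$. Let $K$ be a compact convex set with $\sup_T\rho(\int_0^T\Phi,TK)<\infty$. The function $\Phi(t/\varepsilon)$ and the constant $K$ are then at distance $d=O(\varepsilon)$, and the square root estimate gives $\sigma=O(\varepsilon^{1/2})$. Theorem 4.2 improves this to $O(\varepsilon^{2/3})$ when $K$ is a ball, and Theorem 4.1 improves it to $O(\varepsilon)$ when $K$ is a polytope. No periodicity is needed. Unlike [7] and [8], however, we have not considered right-hand sides that depend on the state.

Lipschitz estimates for polyhedral data are known in other problems, notably the Skorokhod problem [9] and piecewise constant hybrid systems [14]. A different link between set valued integration and Banach space geometry, involving infratype and Riemann sums, is studied in [10]. We have proved Theorem 4.1 only in $E^n$, and do not know whether it holds for compact valued functions in every Banach space.
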